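\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A Hartman--Wintner Theorem for Mixed Optimal Stopping / Stochastic Control with Bounded Borel Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much jump noise makes the value function of a mixed stopping/control problem under an ${\cal E}^f$-expectation continuous before the terminal time, when the terminal reward is merely Borel. The data are bounded, the coefficients are Lipschitz, and the diffusion may vanish.

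Suppose first that the coefficients of the dynamics do not depend on the state. With finitely many actions, it is enough that each constant control produce laws with densities. With a compact set of actions, it is enough that the jump measures dominate a common L\'evy measure $m$ whose symbol $\int(1-\cos\xi\cdot z)\,m(dz)$ grows at least like $(\log|\xi|)^\gamma$ for some $\gamma>2$. The measure $m$ may be singular and asymmetric. {\em The exponent $2$ cannot be lowered}, although every $\gamma>1$ suffices in the absence of control: we construct a one-dimensional problem which satisfies the bound for all $\gamma<2$ and whose value function is {\em nowhere continuous}.

For state-dependent coefficients, growth like $|\xi|^\gamma$ is sufficient if $\gamma>1$, and is not sufficient if $\gamma=1/180$.
\end{abstract}

\bigskip

\textbf{Key-words:} mixed optimal control/stopping, Borel reward, ${\cal E}^f$-expectation, nonlinear L\'evy process, strong Feller property, Hartman--Wintner condition, entropy.

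\section{Introduction}

In its simplest form, a control problem with jumps on a horizon $T$ has the value function
\begin{equation}\label{intro}
u(t,x)=\sup_{\alpha}\E\big[g(X_T^{\alpha,t,x})\big],
\end{equation}
where the state starts from $x\in\R^d$ at time $t$ and follows
\begin{equation}\label{sde}
dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dW_s+\int_{\bf E}\beta(X_{s^-},\alpha_s,e)\,\tilde N(ds,de).
\end{equation}
When $g$ is discontinuous, $u$ may be discontinuous too. Bouchard and Touzi (2011) dealt with this in \cite{BT} through a {\em weak} dynamic programming principle, written in terms of the semicontinuous envelopes $u^*$ and $u_*$. Dumitrescu, Quenez and Sulem (2016) obtained such a principle in \cite{DQS} for Borel rewards, with jumps, optimal stopping and a nonlinear expectation. They deduced that $u^*$ and $u_*$ are respectively a viscosity subsolution and supersolution of a variational inequality. These results describe $u$ only up to the gap between its envelopes. It is therefore natural to ask which noises close this gap for all Borel rewards.

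Without control, the answer for L\'evy processes is classical. Hawkes (1979) showed in \cite{Ha} that a L\'evy semigroup maps bounded Borel functions to continuous ones if and only if its laws have densities. Hartman and Wintner (1942) had shown in \cite{HW} that smooth densities exist as soon as the real part $\psi$ of the characteristic exponent satisfies $\psi(\xi)/\log|\xi|\to\infty$. Neither result asks for any regularity of the L\'evy measure, which may be purely atomic and may leave long ranges of jump sizes empty.

With control, continuity has been obtained by methods of Krylov--Safonov type, see Caffarelli and Silvestre (2009) \cite{CS}, Schwab and Silvestre (2016) \cite{SS}, and, for linear operators of very low order, Kassmann and Mimica (2017) \cite{KM}. It has also been obtained by the Ishii--Lions method, see Barles, Chasseigne and Imbert (2011) \cite{BCI}. A related probabilistic tool is coupling, see Liang, Schilling and Wang (2020) \cite{LSW}. These approaches use the shape of the jump measure: a lower bound on a density, jumps at every small scale, or an overlap with translates. We know of no counterpart of the two classical theorems, even when $b,\sigma,\beta$ do not depend on the state, which is the setting of nonlinear L\'evy processes \cite{NN}.

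We give such counterparts for the mixed problem of \cite{DQS}, with bounded data and a terminal reward lying above the obstacle. Let us say that the dynamics are {\em regularizing} if, for all such criteria, the value function is continuous on $[0,T)\times\R^d$. When all the jump measures dominate a measure $m$, for instance because an independent L\'evy noise is added to \eqref{sde}, we put $\psi(\xi)=\int(1-\cos\xi\cdot z)\,m(dz)$. We prove three results.
\begin{itemize}
\item State-independent dynamics with finitely many actions are regularizing as soon as each constant control produces laws with densities (Theorem \ref{finite}). The generators need not be comparable with one another.
\item State-independent dynamics with any compact set of actions are regularizing if $\psi(\xi)\ge c(\log|\xi|)^\gamma$ at infinity for some $\gamma>2$ (Theorem \ref{main}). This is false for every $\gamma<2$. One can then have $u^*\equiv1$ and $u_*\equiv0$, although the added noise has $C^\infty$ densities (Theorem \ref{counter1}).
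\item State-dependent Lipschitz dynamics are regularizing if $\psi(\xi)\ge c|\xi|^\gamma$ at infinity for some $\gamma>1$ (Theorem \ref{variable}). Here a small power, and hence any power of the logarithm, is insufficient (Theorem \ref{counter2}).
\end{itemize}
The second result is the central one. Its counterexample explains the exponent. The controller undoes the jumps of the noise at the rate $\lambda$ at which they arrive. The jumps not yet undone form a critical queue, which needs a time $D^2/\lambda$ to forget a backlog of size $D$, while the noise alone creates that backlog in time $D/\lambda$. We do not decide the endpoint $\gamma=2$, nor the best power in the third result.

Several ingredients of the proofs come from elsewhere. Smoothing supersolutions by convolution is a device of Krylov \cite{Kr}. Lemma \ref{transport} is modelled on the interpolation proof of Wang's Harnack inequality \cite{Wa}. The length of a curve of densities used there is a one-sided variant of the nonlocal transport metrics of \cite{Er,EPSS}, and bounding a length by a loss of entropy is an idea of Otto and Villani \cite{OV}. Lemma \ref{three} is a finite-difference version of an inequality of Bobkov, Chistyakov and G\"otze \cite{BCG}. We freeze coefficients in the manner of Fournier and Printems \cite{FP}, and choose jump sizes at random in the manner of Alon and Roichman \cite{AR}. Finally, a similar gap between the existence of densities and the continuity of the intrinsic distance appears in the work of Bendikov and Saloff-Coste \cite{BSC} on linear diffusions in infinite dimension.

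Section \ref{sec2} sets up the mixed problem and reduces its continuity to an estimate for \eqref{intro} with Lipschitz rewards. Section \ref{sec3} proves this estimate in the three situations above. Section \ref{sec4} contains the counterexamples. Two elementary lemmas are proved in the Appendix.

\section{Formulation of the problem}\label{sec2}

We use the strong formulation of \cite{DQS}, with a state in $\R^d$. On the canonical space, $W$ is a Brownian motion and $N$ is an independent Poisson random measure with intensity $\nu(de)dt$ on ${\bf E}=\R^n\setminus\{0\}$, where $\int(1\wedge|e|)\nu(de)<\infty$. The set of actions $\A$ is a compact subset of a Euclidean space. For an initial time $t$, we denote by $({\cal F}_s)_{s\ge t}$ the completed filtration of the increments of $W$ and $N$ after $t$, and by ${\cal A}_t$ the set of $\A$-valued predictable processes. The following hypotheses hold throughout.

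\begin{assumption}\label{H}
\begin{itemize}
\item[(i)] $b$ and $\sigma$ are bounded and Lipschitz. The function $\beta$ is bounded and measurable, and for some $\Psi\in L^2_\nu$,
$$|\beta(x,a,e)|\le\Psi(e),\qquad|\beta(x,a,e)-\beta(x',a',e)|\le(|x-x'|+|a-a'|)\Psi(e).$$
\item[(ii)] The driver $f(a,t,x,y,z,k)$ is measurable and Lipschitz in $(a,x,y,z,k)$ uniformly in $t$, where $k\in L^2_\nu$, and $f(a,t,x,0,0,0)$ is bounded. Moreover $f(\cdot,k_2)-f(\cdot,k_1)\ge\langle\vartheta,k_2-k_1\rangle_\nu$, for a measurable function $\vartheta\ge-1$ of all the arguments which is dominated by a fixed element of $L^2_\nu$.
\item[(iii)] The obstacle $h(t,x)$ is bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $t$. The terminal reward $g$ is bounded and Borel, and $g\ge h(T,\cdot)$.
\end{itemize}
\end{assumption}

The dynamics are called {\em state-independent} if $b,\sigma,\beta$ do not depend on $x$. The functions $f$ and $h$ are always allowed to depend on $x$.

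Let ${\cal E}^{\alpha,t,x}$ be the nonlinear expectation given by the BSDE with driver $f(\alpha_r,r,X_r,\cdot)$, where $X=X^{\alpha,t,x}$. The value function is
$$u(t,x)=u^g(t,x):=\sup_{\alpha\in{\cal A}_t}\ \sup_{\tau}\ {\cal E}^{\alpha,t,x}_{t,\tau}\big[h(\tau,X_\tau){\bf 1}_{\tau<T}+g(X_T){\bf 1}_{\tau=T}\big],$$
where $\tau$ runs over the stopping times with values in $[t,T]$.

For $t\le r\le s\le T$ and a bounded ${\cal F}_s$-measurable $\xi\ge h(s,X_s)$, let $Y_{r,s}[\xi]=Y^{\alpha,t,x}_{r,s}[\xi]$ be the solution at time $r$ of the reflected BSDE with this driver, obstacle $h(\cdot,X)$ and terminal value $\xi$ at time $s$. Put
$$U_{t,s}\varphi(x):=\sup_{\alpha\in{\cal A}_t}Y^{\alpha,t,x}_{t,s}[\varphi(X_s)].$$
We use the following standard facts, see \cite{QS,DQS2,DQS}. Their proofs do not depend on the dimension.
\begin{itemize}
\item[(P1)] We have $u(t,\cdot)=U_{t,T}g$. The map $\xi\mapsto Y_{r,s}[\xi]$ is nondecreasing, it has the flow property, and $|Y_{t,s}[\xi]-Y_{t,s}[\xi']|\le C\|\xi-\xi'\|_{L^2}$.
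\item[(P2)] If $|\xi|\le M$, then $Y$ and $\E[\int_r^s(|Z|^2+\|K\|_\nu^2)\,dr'\mid{\cal F}_r]$ are bounded by a constant depending only on $M$ and the data. Here $Z,K$ are the martingale integrands.
\item[(P3)] If $\varphi\ge h(s,\cdot)$ is bounded and uniformly continuous, then $x\mapsto Y^{\alpha,t,x}_{t,s}[\varphi(X_s)]$ is uniformly continuous, uniformly in $\alpha$. If at time $r$ one switches to a control $\alpha^i\in{\cal A}_r$ chosen from a countable list according to $X_r$, the criterion at time $r$ is that of $\alpha^i$ started from $(r,X_r)$. As a result, $U_{t,s}\varphi=U_{t,r}U_{r,s}\varphi$.
\end{itemize}

Over a short time interval, the driver and the obstacle have little effect.

\begin{lemma}\label{short}
For each $M$ there is a deterministic function $o_M$, with $o_M(0^+)=0$, such that for all $\alpha,t,x$ and all $\xi$ as above with $|\xi|\le M$,
$$\big|Y_{r,s}[\xi]-\E[\xi\mid{\cal F}_r]\big|\le o_M(s-r).$$
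\end{lemma}

\begin{proof}
The process $Y$ is the value of the optimal stopping problem with running reward $f$, evaluated along the solution, stopping reward $h$ and terminal reward $\xi$. Since $\xi\ge h(s,X_s)$, the left-hand side is at most
$$\E\Big[\int_r^s|f|\,dr'+\sup_{r\le r'\le s}|h(r',X_{r'})-h(s,X_s)|\ \Big|\ {\cal F}_r\Big].$$
The first term is at most $C_M\sqrt{s-r}$ by (P2). The second is uniformly small, because $h$ is uniformly continuous and the coefficients are bounded.
\end{proof}

We can therefore concentrate on the operators
$$S_\theta\varphi(x):=\sup_{\alpha\in{\cal A}_t}\E\big[\varphi(X^{\alpha,t,x}_{t+\theta})\big].$$
They do not depend on $t$, and we define them for all $\theta\ge0$ by enlarging the horizon. They form a semigroup of contractions on bounded uniformly continuous functions, they commute with increasing affine maps, and $S_\theta$ multiplies Lipschitz constants by at most $e^{C\theta}$.

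Let ${\cal L}$ be the set of all Lipschitz functions from $\R^d$ to $[0,1]$. We write
$$\omega(\varphi,r):=\sup_{|x-y|\le r}|\varphi(x)-\varphi(y)|,$$
and recall that $\omega(\varphi,r')\le(1+r'/r)\,\omega(\varphi,r)$.

\begin{theorem}[Reduction to Lipschitz rewards]\label{reduction}
Suppose that
\begin{equation}\label{R}
\lim_{r\to0}\ \sup_{\varphi\in{\cal L}}\ \omega(S_\theta\varphi,r)=0\qquad\text{for each }\theta\in(0,1].
\end{equation}
Then, for each $T'<T$, the function $u$ is uniformly continuous on $[0,T']\times\R^d$, with a modulus which depends on $g$ only through $\|g\|_\infty$.
\end{theorem}

\begin{proof}
$\bullet$ {\em Suppose first that $g$ is Lipschitz.} Let $M$ be the bound on $u$ given by (P2). By (P3) and Lemma \ref{short},
\begin{equation}\label{close}
\|u(t,\cdot)-S_\theta u(t+\theta,\cdot)\|_\infty\le o_M(\theta),\qquad 0\le\theta\le T-t.
\end{equation}
Hence, for $t\le T'$ and $\theta\le\min(1,T-T')$,
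$$\omega(u(t,\cdot),r)\le2o_M(\theta)+2M\sup_{\varphi\in{\cal L}}\omega(S_\theta\varphi,r).$$
Taking first $\theta$ and then $r$ small, we get a modulus in space. A modulus in time follows from \eqref{close}, since $\E|X_{t+\theta}-x|^2\le C\theta$.

$\bullet$ {\em Suppose next that $g$ is upper semicontinuous.} Take Lipschitz functions $g_k\downarrow g$ with $\|g_k\|_\infty\le\|g\|_\infty$. By the first step, $u^{g_k}$ decreases, locally uniformly on $[0,T)\times\R^d$, to a function $\hat u\ge u$ which has the required modulus. It remains to show that $\hat u\le u$.

By (P1) and the moment bound, $\hat u(t,\cdot)=U_{t,s}\hat u(s,\cdot)$ for $t\le s<T$. Applying \eqref{close} to $u^{g_k}$ with $\theta=T-t$, and then letting $k\to\infty$, we also get
\begin{equation}\label{terminal}
\limsup_{s\uparrow T,\ y\to z}\hat u(s,y)\le g(z).
\end{equation}

Fix $(t,x)$, $\ep>0$, and times $t=t_0<t_1<\dots\uparrow T$. By (P3), for each $n$ we can partition $\R^d$ into small cubes and attach to each cube a control which is $\ep2^{-n}$-optimal for $U_{t_n,t_{n+1}}\hat u(t_{n+1},\cdot)$ at all its points. Concatenating these controls, we obtain one $\alpha\in{\cal A}_t$ such that the variables $\xi_n:=\hat u(t_n,X_{t_n})$ satisfy $\xi_n\le Y_{t_n,t_{n+1}}[\xi_{n+1}]+\ep2^{-n}$. By (P1), it follows that $\hat u(t,x)\le Y_{t,t_n}[\xi_n]+C\ep$ for all $n$.

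Put $\xi_n':=Y_{t_n,T}[g(X_T)]$. Almost surely $X_{t_n}\to X_T$. Martingale convergence and Lemma \ref{short} thus give $\xi'_n\to g(X_T)$ a.s., and \eqref{terminal} gives $(\xi_n-\xi_n')^+\to0$ in $L^2$. By (P1) again,
$$\hat u(t,x)\le Y_{t,T}[g(X_T)]+C\|(\xi_n-\xi'_n)^+\|_{L^2}+C\ep.$$
Letting $n\to\infty$ and $\ep\to0$, we get $\hat u\le u$.

$\bullet$ {\em Let finally $g$ be Borel.} Given a control, Lusin's theorem provides a compact set on which $g$ is continuous and which contains $X_T$ with probability close to $1$. The function equal to $g$ on this set and to $h(T,\cdot)$ elsewhere is upper semicontinuous. By (P1), $u^g$ is therefore the supremum of the $u^{g'}$ over the upper semicontinuous $g'$ with $h(T,\cdot)\le g'\le g$. These functions have a common modulus, which passes to the supremum.
\end{proof}

\begin{remark}
In the one-dimensional setting of \cite{DQS}, property \eqref{R} gives $u^*=u_*=u$ before time $T$. The two inequalities of the weak dynamic programming principle proved there then combine into an equality, and their weak solution is a continuous viscosity solution on $[0,T)\times\R$.
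\end{remark}

\section{Continuity of the value function}\label{sec3}

We now establish \eqref{R}. We first replace the value function by smooth supersolutions, which settles the case of finitely many actions. For general actions, we show that a supersolution can be averaged against a moving density at a small cost. We then construct a short motion which spreads out a concentrated density. {\em The dynamics are state-independent until Section \ref{secvar}.}

\subsection{Smooth supersolutions}

A constant control $a$ produces a L\'evy process. We denote its semigroup by $P^a_s$ and its generator by
$$L^a\phi(x)=b(a)\cdot\nabla\phi(x)+\tfrac12{\rm tr}\big(\sigma\sigma^\top(a)\nabla^2\phi(x)\big)+\int_{\bf E}\big(\phi(x+\beta(a,e))-\phi(x)-\beta(a,e)\cdot\nabla\phi(x)\big)\nu(de),$$
and we put $D^a:=\partial_t+L^a$. All these operators commute with translations. Also, if $X$ is a controlled process, then so is $X+z$, with the same control.

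By a {\em smooth supersolution} on $[0,\theta]$ we mean a function $v\in C_b^\infty([0,\theta]\times\R^d)$, with values in $[0,1]$, such that $D^av\le0$ for all $a\in\A$. By It\^o's formula, $t\mapsto\E[v(t,X_t)]$ is then nonincreasing for every control and every starting point.

\begin{lemma}\label{smooth}
For $\varphi\in{\cal L}$, the function $w(t,x):=S_{\theta-t}\varphi(x)$ is a uniform limit of smooth supersolutions on $[0,\theta]$.
\end{lemma}

\begin{proof}
The function $w$ is defined on $(-\infty,\theta]\times\R^d$. It is Lipschitz in $x$, and it is uniformly continuous in $t$ because $\|S_s\varphi-\varphi\|_\infty\to0$ as $s\to0$. The semigroup property gives $w(t,\cdot)\ge P^a_sw(t+s,\cdot)$. This inequality is preserved by convolution with a smooth probability density supported in a small part of $(0,\infty)\times\R^d$. For the convolved function $v$, differentiation at $s=0$ gives $D^av\le0$.
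\end{proof}

\subsection{Finitely many actions}

For a probability density $\rho$ on $\R^d$ and $z\in\R^d$, we set
$${\sf V}_z(\rho):=\frac12\int|\rho(x+z)-\rho(x)|\,dx,\qquad{\sf H}_z(\rho):=\int\big(\sqrt{\rho(x+z)}-\sqrt{\rho(x)}\big)^2dx.$$
We have ${\sf V}_z\le{\sf H}_z^{1/2}$, and both quantities decrease when $\rho$ is convolved with a probability measure.

\begin{theorem}[Finitely many actions]\label{finite}
Suppose that the dynamics are state-independent, that $\A$ is finite, and that for all $a\in\A$ and $s>0$ the law $P^a_s(0,\cdot)$ has a density $p^a_s$. Then, for $\varphi\in{\cal L}$ and $0<\ell<\theta$,
\begin{equation}\label{finiteest}
|S_\theta\varphi(x+z)-S_\theta\varphi(x)|\le\frac{|\A|\,\ell}{\theta-\ell}+\max_{a\in\A}{\sf V}_z(p^a_\ell).
\end{equation}
Consequently, $u$ is continuous on $[0,T)\times\R^d$.
\end{theorem}

\begin{proof}
Let $v$ be a smooth supersolution, and let $\delta$ be the maximum in \eqref{finiteest}. For $t\le\theta-\ell$, put
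$$Q^a_sv(t,\cdot):=P^a_sv(t+s,\cdot),\qquad G:=\sum_{a\in\A}\int_0^\ell Q^a_sv\,ds.$$
Then $0\le G\le|\A|\ell$. Fix $a$. Since $D^aQ^{a'}_sv=Q_s^{a'}D^av\le0$ for each $a'$, we may keep only the term $a'=a$ and obtain
$$D^aG\le\int_0^\ell Q^a_sD^av\,ds=Q^a_\ell v-v.$$
Moreover, $Q^a_\ell v(t,x)\le Q^a_\ell v(t,x+z)+\delta\le v(t,x+z)+\delta$. Hence
$$D^aG(t,x)\le v(t,x+z)-v(t,x)+\delta\qquad\text{for every }a\in\A.$$
Let $X$ be any controlled process starting from $(0,x)$. By It\^o's formula,
$$-|\A|\ell\le\int_0^{\theta-\ell}\E\big[v(t,X_t+z)-v(t,X_t)+\delta\big]dt\le(\theta-\ell)\big(v(0,x+z)-\E[v(\theta,X_\theta)]+\delta\big).$$
We pass to the limit with Lemma \ref{smooth}, take the supremum over the controls, and exchange the two points. This gives \eqref{finiteest}. Translations are continuous in $L^1$, so \eqref{R} follows by taking first $\ell$ and then $z$ small. Theorem \ref{reduction} now applies.
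\end{proof}

\begin{remark}
It follows that an independent additive L\'evy noise $J$ with bounded jumps makes all state-independent dynamics with finitely many actions regularizing if and only if $J_s$ has a density for each $s>0$. For necessity, take no control and suppose that $J_s$ charges a Lebesgue-null set $B$. Then $x\mapsto P(x+J_s\in B)$ vanishes almost everywhere, but not at $0$.

The function $G$ is suggested by the multi-armed bandits of \cite{Ma}. The actions commute, so one of them can be played in advance for a time $\ell$. Nothing is lost unless it is played for less than $\ell$ in the future.
\end{remark}

\subsection{Averaging against a moving density}

From now on $\A$ is any compact set, and the actions share some jumps.

\begin{assumption}\label{common}
There is a measure $m$ on $\R^d\setminus\{0\}$ such that $\nu(\{e:\beta(x,a,e)\in B\})\ge m(B)$ for all $x$, all $a$ and all Borel sets $B\subset\R^d\setminus\{0\}$.
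\end{assumption}

By Assumption \ref{H}, $m$ has bounded support and $m_2:=\int|z|^2m(dz)<\infty$. We put
$$\psi(\xi):=\int(1-\cos\xi\cdot z)\,m(dz),\qquad\psi_*(R):=\inf_{|\xi|\ge R}\psi(\xi),\qquad\Gamma F(x):=\int\big(F(x+z)-F(x)\big)^2m(dz).$$
For a probability density $\rho$, we write $F_\rho(x):=\int F(x+y)\rho(y)\,dy$.

\begin{definition}\rm
Two probability densities $\rho_0,\rho_1$ are {\em joined with length at most $\Lambda$} if there are a $C^1$ curve $(\rho_s)_{0\le s\le1}$ of probability densities in $L^1$ and a function $\ell\ge0$ with $\int_0^1\ell(s)^2ds\le\Lambda^2$, such that for every bounded Lipschitz $F$,
\begin{equation}\label{speed}
\Big|\int F\,\partial_s\rho_s\,dy\Big|\le\ell(s)\Big(\int\Gamma F\ \rho_s\,dy\Big)^{1/2}.
\end{equation}
\end{definition}

This relation is symmetric in $\rho_0$ and $\rho_1$, since the curve can be run backwards.

\begin{lemma}[A transport inequality]\label{transport}
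Suppose that Assumption \ref{common} holds and that $\rho_0,\rho_1$ are joined with length at most $\Lambda>0$. Then, for every smooth supersolution $v$, every controlled process $X$ and all $t_0<t_1$,
$$\E\big[v_{\rho_1}(t_1,X_{t_1})\big]\le\E\big[v_{\rho_0}(t_0,X_{t_0})\big]+\frac{2\Lambda}{\sqrt{t_1-t_0}}.$$
\end{lemma}

\begin{proof}
Put $\Delta:=t_1-t_0$ and $\kappa:=\Lambda/\sqrt\Delta$. We may suppose that $\kappa\le1/2$, since otherwise there is nothing to prove. By Assumption \ref{common}, for each $a$,
$$D^a\big[(1-v)^2\big]=-2(1-v)D^av+|\sigma(a)^\top\nabla v|^2+\int_{\bf E}\big(v(t,x+\beta(a,e))-v(t,x)\big)^2\nu(de)\ge\Gamma v.$$
The function $F:=v-\kappa(1-v)^2$ therefore satisfies
$$D^aF\le-\kappa\Gamma v,\qquad\Gamma F\le4\Gamma v,\qquad v-\kappa\le F\le v.$$
Set $s=(t-t_0)/\Delta$, $G(t,x):=F_{\rho_s}(t,x)$ and $q:=(\Gamma v)_{\rho_s}(t,x)$. Applying \eqref{speed} to $F(t,x+\cdot)$, we get
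$$D^aG\le-\kappa q+\frac{2\ell(s)}{\Delta}\sqrt q\le\frac{\ell(s)^2}{\kappa\Delta^2}.$$
By It\^o's formula, $\E[G(t_1,X_{t_1})]-\E[G(t_0,X_{t_0})]\le\Lambda^2/(\kappa\Delta)=\kappa$. Replacing $F$ by $v$ costs at most another $\kappa$.
\end{proof}

\subsection{Spreading a density}

We need a short curve which ends at an almost translation invariant density. Since $m$ is not supposed to be symmetric, we move mass only in the direction of its jumps. This controls ${\sf V}_z^2$, whereas the Fourier transform calls for the larger quantity ${\sf H}_z$. The next lemma, proved in the Appendix, passes from one to the other.

\begin{lemma}\label{three}
For every probability density $\rho$ and every $z$, we have ${\sf H}_z(\rho*\rho*\rho)\le72\,{\sf V}_z(\rho)^2$.
\end{lemma}

For $\ep\in(0,1/2]$, let $\eta$ be the probability density proportional to $e^{-|x|/\ep}$, and let $\zeta:=\eta^{*4}$. Note that $\int|y|\zeta(y)dy\le4d\ep$. In the next two statements, $C$ depends only on $d$ and $m_2$.

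\begin{lemma}[An entropy flow]\label{flow}
For each $s_*\in(0,1]$ there is a density $\mu$, joined to $\zeta$ with length at most $C\sqrt{s_*|\log\ep|}$, such that
\begin{equation}\label{energy}
\int{\sf H}_z(\mu)\,m(dz)\le\frac{C|\log\ep|}{s_*}.
\end{equation}
\end{lemma}

\begin{proof}
We have ${\sf H}_z(\eta)\le|z|^2\|\nabla\sqrt\eta\|_2^2$. We can thus choose $\delta>0$ with $\int_{|z|\le\delta}{\sf H}_z(\eta)m(dz)\le1$. Let $m'$ be the restriction of $m$ to $\{|z|>\delta\}$, and let $|m'|<\infty$ be its mass. Consider the equation
\begin{equation}\label{ode}
\partial_s\rho_s(x)=\int\big(j_s(x-z,z)-j_s(x,z)\big)m'(dz),\qquad j_s(x,z):=\big(\rho_s(x)^+-\rho_s(x+z)^+\big)^+,
\end{equation}
with $\rho_0=\eta$. As $m'$ has bounded support, the right-hand side is globally Lipschitz on the Banach space of continuous functions with $\sup|\rho|/\eta<\infty$. There is therefore a global $C^1$ solution in this space. From $\partial_s\rho_s\ge-|m'|\rho_s^+$ we get $\rho_s\ge e^{-|m'|s}\eta$. Hence $\rho_s$ is comparable to $\eta$ for $s\le1$, which justifies the differentiations below.

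For continuous $F$ of at most linear growth,
\begin{equation}\label{weakform}
\int F\,\partial_s\rho_s\,dx=\iint\big(F(x+z)-F(x)\big)\,j_s(x,z)\,dx\,m'(dz).
\end{equation}
In particular, $\rho_s$ is a probability density. Put
$$I(s):=\iint\frac{j_s(x,z)^2}{\rho_s(x)}\,dx\,m'(dz).$$
We have $\int j_s(x,z)\,dx={\sf V}_z(\rho_s)$. The Cauchy--Schwarz inequality thus gives both
\begin{equation}\label{CS}
\Big|\int F\,\partial_s\rho_s\Big|^2\le I(s)\int\Gamma F\ \rho_s\qquad\text{and}\qquad\int{\sf V}_z(\rho_s)^2\,m'(dz)\le I(s).
\end{equation}

We now bound $I$. Take $F=\log\rho_s$ in \eqref{weakform} and use $\log y\le y-1$. Take also $F(x)=|x|$ in \eqref{CS}. We obtain
$$\frac d{ds}\int\rho_s\log\rho_s\le-I(s),\qquad\frac d{ds}\int|x|\rho_s\le\frac{I(s)+m_2}2.$$
The quantity $\int(\log\rho_s+|x|)\rho_s$ is at most $C|\log\ep|$ at $s=0$. By Jensen's inequality it is always at least $-\log\int e^{-|x|}dx$. Hence
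$$\int_0^{s_*}I(s)\,ds\le C|\log\ep|,$$
and there is $s_0\in(0,s_*]$ with $I(s_0)\le C|\log\ep|/s_*$.

Let $\mu_s:=\rho_s^{*3}*\eta$ and $\mu:=\mu_{s_0}$, so that $\mu_0=\zeta$. With $\pi_s:=\rho_s^{*2}*\eta$, we have $\int F\,\partial_s\mu_s=3\int F_{\pi_s}\partial_s\rho_s$, and $\Gamma(F_{\pi_s})\le(\Gamma F)_{\pi_s}$ by Jensen's inequality. By \eqref{CS}, it follows that
$$\Big|\int F\,\partial_s\mu_s\Big|^2\le9I(s)\int\Gamma F\ \mu_s.$$
Rescaling $[0,s_0]$ to $[0,1]$, we see that $\zeta$ and $\mu$ are joined with length at most $3(s_0\int_0^{s_0}I)^{1/2}$, as required. Finally, Lemma \ref{three} gives
$${\sf H}_z(\mu)\le\min\big({\sf H}_z(\eta),\,72\,{\sf V}_z(\rho_{s_0})^2\big).$$
The left-hand side of \eqref{energy} is thus at most $1+72I(s_0)$.
\end{proof}

\subsection{A Hartman--Wintner theorem}

The preceding lemmas bound the oscillation of $S_\theta\varphi$ at one scale in terms of that of $\varphi$ at a much smaller scale.

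\begin{proposition}\label{onescale}
Suppose that the dynamics are state-independent and satisfy Assumption \ref{common}. Let $\varphi\in{\cal L}$, $\theta\in(0,1]$, $\ep\in(0,1/2]$ and $r>0$, and let $R$ be such that $\psi_*(R)\ge1$. Then, with $C_0:=2+8d$,
\begin{equation}\label{key}
\omega(S_\theta\varphi,r)\le C_0\,\omega(\varphi,\ep)+C\Big(\frac{|\log\ep|^2}{\theta\,\psi_*(R)}\Big)^{1/4}+Rr.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu$ be given by Lemma \ref{flow} with $s_*:=(\theta/\psi_*(R))^{1/2}$. Let $\Lambda=C\sqrt{s_*|\log\ep|}$ be the bound on the length, and let $\chi$ denote the fourth root in \eqref{key}. With these choices,
$$\Lambda/\sqrt\theta=C\chi,\qquad\frac{|\log\ep|}{s_*\psi_*(R)}=\chi^2.$$
Let $\Pi$ be the probability measure whose density is proportional to $|\widehat{\sqrt\mu}|^2$. By Plancherel's theorem,
$${\sf H}_z(\mu)=\int|e^{i\xi\cdot z}-1|^2\,\Pi(d\xi),\qquad\int{\sf H}_z(\mu)\,m(dz)=2\int\psi\,d\Pi.$$
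By \eqref{energy} and Markov's inequality, $\Pi(|\xi|\ge R)\le C\chi^2$. For $|z|\le r$, it follows that
$${\sf V}_z(\mu)\le{\sf H}_z(\mu)^{1/2}\le Rr+C\chi.$$

Let $v$ be a smooth supersolution and let $X$ be a controlled process starting from $(0,x)$. We apply Lemma \ref{transport} to $X$ on $[\theta/2,\theta]$, going from $\mu$ to $\zeta$, and to $X+z$ on $[0,\theta/2]$, going from $\zeta$ to $\mu$. This gives
\begin{align*}
\E[v_\zeta(\theta,X_\theta)]&\le\E[v_\mu(\theta/2,X_{\theta/2})]+C\chi\\
&\le\E[v_\mu(\theta/2,X_{\theta/2}+z)]+Rr+C\chi\ \le\ v_\zeta(0,x+z)+Rr+C\chi.
\end{align*}
By Lemma \ref{smooth}, the same inequality holds for $w(t,\cdot)=S_{\theta-t}\varphi$. Translation invariance gives $\omega(w(t,\cdot),\ep)\le\omega(\varphi,\ep)$, so that $|w_\zeta-w|\le(1+4d)\,\omega(\varphi,\ep)$. Taking the supremum over the controls, we get \eqref{key}.
\end{proof}

\begin{theorem}[A Hartman--Wintner theorem]\label{main}
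Suppose that the dynamics are state-independent, that Assumption \ref{common} holds, and that
$$\liminf_{|\xi|\to\infty}\frac{\psi(\xi)}{(\log|\xi|)^\gamma}>0\qquad\text{for some }\gamma>2.$$
Then there are $C$ and $r_0>0$, depending only on $d$, $m$ and $\gamma$, such that
\begin{equation}\label{modulus}
\omega(S_\theta\varphi,r)\le C\,\theta^{-1/4}\,|\log r|^{-(\gamma-2)/4},\qquad\varphi\in{\cal L},\quad0<\theta\le1,\quad0<r\le r_0.
\end{equation}
Consequently, $u$ is continuous on $[0,T)\times\R^d$.
\end{theorem}

\begin{proof}
Put $\gamma':=(\gamma-2)/4$, and fix $K\ge2$ such that $2^{1/4}C_0K^{-\gamma'}<1$. Let
$$r_j:=r^{K^j},\qquad\omega_j:=\omega(S_{2^{-j}\theta}\varphi,r_j),\qquad j\ge0.$$
We apply \eqref{key} to the function $S_{2^{-j-1}\theta}\varphi\in{\cal L}$, with duration $2^{-j-1}\theta$, scale $r_j$, $\ep=r_{j+1}$ and $R=r_j^{-1/2}$. If $r_0$ is small enough, this gives
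$$\omega_j\le C_0\,\omega_{j+1}+C\,(2^j/\theta)^{1/4}\big(K^j|\log r|\big)^{-\gamma'},$$
where the term $Rr_j=r_j^{1/2}$ has been absorbed in the last one. We have $C_0^j\omega_j\le C_0^jr_j\,{\rm Lip}(\varphi)\to0$. Multiplying by $C_0^j$ and summing over $j$, we obtain \eqref{modulus}, by the choice of $K$. The last assertion follows from Theorem \ref{reduction}.
\end{proof}

Note that the constants in \eqref{modulus} do not depend on $b$, $\sigma$, $\A$, or on the jumps in excess of $m$. The controlled part of the generator may thus be of much higher order than the noise.

\subsection{State-dependent coefficients}\label{secvar}

\begin{theorem}\label{variable}
Let $b,\sigma,\beta$ depend on the state. Suppose that Assumption \ref{common} holds and that
$$\liminf_{|\xi|\to\infty}\psi(\xi)/|\xi|^\gamma>0\qquad\text{for some }\gamma>1.$$
Then there are $c,C>0$ such that, for each $\theta\in(0,1]$ and all sufficiently small $r$, we have $\sup_{\varphi\in{\cal L}}\omega(S_\theta\varphi,r)\le Cr^c$. Consequently, $u$ is continuous on $[0,T)\times\R^d$.
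\end{theorem}

\begin{proof}
Fix $q\in(1,\gamma\wedge2)$ and $p\in(q/\gamma,1)$. Given $x_0$, let $\bar X$ and $\bar S$ be associated with the coefficients frozen at $x_0$. These are state-independent and satisfy Assumption \ref{common} with the same $m$.

Let $r$ be small, $\Delta:=r^q$ and $|y-x_0|\le r$, so that $|y-x_0|^2\le\Delta$. If $X$ and $\bar X$ start from $(0,y)$ and use the same control, then
$$\E|X_\Delta-\bar X_\Delta|^2\le C\int_0^\Delta\E|X_s-x_0|^2\,ds\le C\Delta^2.$$
Hence $|S_\Delta\varphi(y)-\bar S_\Delta\varphi(y)|\le C\omega(\varphi,\Delta)$. We apply \eqref{key} to $\bar S_\Delta$, with $\ep=\Delta$ and $R=r^{-p}$. Its last two terms are at most $C(r^{p\gamma-q}|\log r|^2)^{1/4}+r^{1-p}$. Since $x_0$ is arbitrary, there are $c,C_1>0$ such that
$$\omega(S_{r^q}\varphi,r)\le C_1\,\omega(\varphi,r^q)+Cr^c$$
for all $\varphi\in{\cal L}$ and all small $r$.

Now put $r_j:=r^{q^j}$ and $\theta_j:=\theta-\sum_{i=1}^jr_i$. For small $r$, all the $\theta_j$ are positive, and the numbers $\omega_j:=\omega(S_{\theta_j}\varphi,r_j)$ satisfy $\omega_j\le C_1\omega_{j+1}+Cr_j^c$. The functions $S_{\theta_j}\varphi$ have a common Lipschitz constant, so $C_1^j\omega_j\to0$. It follows that $\omega_0\le C\sum_jC_1^jr^{cq^j}\le C'r^c$. We conclude by Theorem \ref{reduction}.
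\end{proof}

\section{Discontinuous value functions}\label{sec4}

In this section $d=1$, $f=h=0$, and $g$ is the indicator function of a Borel set $G$. Thus
$$u(t,x)=\sup_\alpha P(X_T^{\alpha,t,x}\in G).$$

\subsection{A family of controlled jump processes}\label{family}

The jump sizes are given by the following lemma, which is proved in the Appendix. For $w\in\Z^k$, we write $|w|:=\sum_i|w_i|$.

\begin{lemma}\label{random}
Let $M\ge4$, $k$ and $D$ be positive integers, and let $\ep\ge1/M$. Suppose that
\begin{equation}\label{cond}
50Me^{-k/200}+3\ep D(2k+1)^D<1.
\end{equation}
Then there is $U=(U_1,\dots,U_k)\in\{1/M,2/M,\dots,1\}^k$ such that
\begin{itemize}
\item[(i)] $k^{-1}\sum_i\cos(\xi U_i)\le9/10$ for all $\xi\in[5,5M]$;
\item[(ii)] $\dist(w\cdot U,\Z)>\ep$ for all $w\in\Z^k$ with $0<|w|\le D$.
\end{itemize}
\end{lemma}

For each {\em level} $n\ge n_0$, we shall fix an integer $k_n$, two rates $\lambda_n,B_n\ge1$, and a scale $\delta_n$ such that $M_n:=\delta_n/\delta_{n+1}$ is an integer. We then set $s_n=(s_{n,i})_{1\le i\le k_n}:=\delta_nU$, where $U$ is given by the lemma with $M=M_n$ and $k=k_n$. We also put $s_{n,-i}:=-s_{n,i}$ and $s_{n,0}:=0$. Note that $s_{j,i}\in\delta_n\Z$ whenever $j<n$.

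An action is a sequence $a=(a_n)$ with $a_n\in\{-k_n,\dots,k_n\}$. At each level there are two kinds of jumps, all driven by independent Poisson clocks:
\begin{itemize}
\item at rate $\lambda_n$, a {\em noise jump} $s_{n,i}$, where $i$ is uniform in $\{\pm1,\dots,\pm k_n\}$;
\item at rate $B_n$, a {\em controlled jump} $s_{n,a_n}$.
\end{itemize}
The state is the sum of $x$, of these jumps, and of a term $\int\sigma(X)\,dW$. Let $m$ be the L\'evy measure of the noise jumps. Then Assumption \ref{common} holds, and by Lemma \ref{random}(i),
\begin{equation}\label{band}
\psi(\xi)\ge\lambda_n/10\qquad\text{for }5/\delta_n\le|\xi|\le5/\delta_{n+1}.
\end{equation}

Let us check that this model is of the form described in Section \ref{sec2}. Put $\epsilon_n:=\prod_{j=n_0}^n(8k_j)^{-1}$, and identify $a$ with the real number $\sum_na_n\epsilon_n$. The actions then form a compact subset of $\R$, and two actions which differ at level $n$ are at distance at least $\epsilon_n/2$. On the marks of level $n$, we may thus take $\Psi=4\delta_n/\epsilon_n$. In both examples we shall have $\log(1/\epsilon_n)=O(n^2)$, while $(\lambda_n+B_n)\delta_n$ decays doubly exponentially. Hence
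$$\sum_n(\lambda_n+B_n)\,\delta_n/\epsilon_n<\infty.$$
It follows that $\Psi\in L^1_\nu\cap L^2_\nu$. The drift $b(a)=\sum_nB_ns_{n,a_n}$, which removes the compensator in \eqref{sde}, is therefore bounded and Lipschitz. The marks form a countable set, which we place in ${\bf E}$ so that $\int(1\wedge|e|)\,\nu(de)<\infty$.

We record the jumps of level $n$ in a process $w^n$ with values in $\Z^{k_n}$. It starts from $0$, and a jump with index $\pm i$, of either kind, adds $\pm1$ to its $i$th coordinate. The displacement due to level $n$ is thus $w^n\cdot s_n$. The {\em cancelling control} takes $a_n=0$ when $w^n_{r^-}=0$. Otherwise it takes the first $a_n$ for which a controlled jump decreases $|w^n_{r^-}|$. This control is predictable.

\subsection{The exponent $2$ cannot be lowered}

\begin{theorem}\label{counter1}
There is a one-dimensional problem with state-independent dynamics and $\sigma=0$, satisfying Assumptions \ref{H} and \ref{common} with a symmetric measure $m$, such that
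\begin{equation}\label{almost}
\liminf_{|\xi|\to\infty}\ \psi(\xi)\,\frac{(\log\log|\xi|)^4}{(\log|\xi|)^2}>0,
\end{equation}
and such that, for every $t\in[0,T]$,
$$u(t,x)=1\quad\text{for all dyadic rational }x,\qquad u(t,x)=0\quad\text{for almost every }x.$$
\end{theorem}

\begin{proof}
We take
$$D_n:=2^n,\quad k_n:=2D_n^2,\quad\lambda_n=B_n:=D_n^2/n^2,\quad\delta_n:=2^{-10n2^n},\quad\eta_n:=8^n\delta_{n+1}.$$
Then $M_n=2^{10(n+2)2^n}$, and $(2k_n+1)^{2D_n}\le2^{(4n+6)2^n}\le M_n^{2/5}$. If $n_0$ is large, condition \eqref{cond} therefore holds for $n\ge n_0$ with $D=2D_n$ and $\ep=4\eta_n/\delta_n=4\cdot8^n/M_n$. Hence
\begin{equation}\label{sep}
\dist(w\cdot s_n,\delta_n\Z)>4\eta_n\qquad\text{for }0<|w|\le2D_n.
\end{equation}
In the range \eqref{band}, $\log|\xi|$ is comparable to $n2^n$. This proves \eqref{almost}.

Let $G_n(D,\eta)$ be the set of points at distance at most $\eta$ from $w\cdot s_n+\delta_n\Z$ for some $w$ with $|w|\le D$. The target is
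$$G:=\liminf_{n\to\infty}G_n(D_n/2,\eta_n).$$
For any control we have, modulo $\delta_n$,
$$X_T\equiv x+w^n_T\cdot s_n+R_n,$$
where $R_n$ is the sum of the jumps of level greater than $n$. Since $\E|R_n|\le2T\sum_{j>n}\lambda_j\delta_j\le C4^n\delta_{n+1}$, we have
\begin{equation}\label{fine}
P(|R_n|>\eta_n)\le C2^{-n}.
\end{equation}

$\bullet$ {\em The target is reached from dyadic points.} Let $x$ be dyadic, so that $x\in\delta_n\Z$ for large $n$, and use the cancelling control. When $w^n\ne0$, the drift of $|w^n|^2$ is at most
$$\lambda_n(2|w^n|+1)+\lambda_n(1-2|w^n|)=2\lambda_n,$$
and at $0$ it equals $\lambda_n$. Hence $P(|w^n_T|>D_n/2)\le8T/n^2$. By \eqref{fine} and the Borel--Cantelli lemma, $X_T\in G$ almost surely.

$\bullet$ {\em The target is missed from almost every point.} The periodic set $G_n(D_n,2\eta_n)$ covers a fraction at most $4\cdot8^nM_n^{-3/5}$ of each period. These fractions are summable, so almost every $x$ lies outside $G_n(D_n,2\eta_n)$ for all large $n$. Fix such $x$ and $n$, and any control.

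If $y$ is at distance at most $2\eta_n$ from $w\cdot s_n+\delta_n\Z$ for some $w$ with $|w|\le D_n$, then $w$ is unique by \eqref{sep}, and we put $p(y):=D_n-|w|$. Otherwise we put $p(y):=0$. We estimate the drift of $p(x+w^n\cdot s_n)^2$.

Suppose that $p=p(y)\ge1$. Each nonzero jump of level $n$ then changes $p$ by $\pm1$. A jump increases $p$ only if it shortens a nonzero coordinate of $w$, and there are at most $D_n$ such coordinates. A noise jump thus increases $p$ with a probability $\pi\le D_n/(2k_n)=1/(4D_n)$. Whatever the action, the drift is at most
$$\lambda_n\big[\pi(2p+1)+(1-\pi)(1-2p)\big]+\lambda_n(2p+1)=\lambda_n(4\pi p+2)\le3\lambda_n.$$
Suppose that $p(y)=0$. Considering the reverse jump, we see that $p\le1$ after any jump of level $n$, so the drift is at most $2\lambda_n$.

As $p(x)=0$, we get $\E[p(x+w_T^n\cdot s_n)^2]\le3\lambda_nT$. If $X_T\in G_n(D_n/2,\eta_n)$ and $|R_n|\le\eta_n$, then $p(x+w^n_T\cdot s_n)\ge D_n/2$. Therefore
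$$P\big(X_T\in G_n(D_n/2,\eta_n)\big)\le12T/n^2+C2^{-n}$$
for all large $n$. By Fatou's lemma, $P(X_T\in G)=0$.
\end{proof}

In this example, every constant control produces $C^\infty$ densities, by \cite{HW}. The finiteness of $\A$ is thus essential in Theorem \ref{finite}. Moreover $u^*\equiv1$ and $u_*\equiv0$, so the envelopes carry no information beyond $0\le u\le1$.

\subsection{A small power does not suffice for state-dependent coefficients}

\begin{theorem}\label{counter2}
There is a one-dimensional problem satisfying Assumptions \ref{H} and \ref{common}, in which $\sigma$ is the only coefficient of the dynamics that depends on the state, such that
$$\liminf_{|\xi|\to\infty}\psi(\xi)/|\xi|^{1/180}>0$$
and $u(t,\cdot)$ is discontinuous at $0$ for every $t\in[0,T]$.
\end{theorem}

\begin{proof}
We now take
$$\delta_n:=2^{-30^n},\qquad k_n:=31^n,\qquad\lambda_n:=\delta_n^{-1/6},\qquad B_n:=\delta_n^{-1/2}.$$
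Choose $n_0$ so large that $T\sum_{n\ge n_0}\delta_n^{1/6}\le1/2$, and that \eqref{cond} holds for $n\ge n_0$ with $D=4$ and $\ep=\delta_n$. Since $\delta_{n+1}=\delta_n^{30}$, the bound on $\psi$ follows from \eqref{band}.

Let $G$ be the compact set of all sums $\sum_{j\ge n_0}s_{j,a_j}$, and let $G_n\subset G$ be the set of those with $a_j=0$ for $j>n$. Put
$$G_n':=\{y+s_{j,i}:\ y\in G_n,\ n_0\le j\le n,\ |i|\le k_j\}\supset G_n,\qquad\sigma(x):=1\wedge\dist(x,G).$$
The set $G_n'$ has $e^{O(n^2)}$ points. The difference of two of them lies in $w\cdot s_n+\delta_n\Z$ for some $w$ with $|w|\le4$. By Lemma \ref{random}(ii), distinct points of $G_n'$ are therefore more than $\delta_n^2$ apart. Every point of $G$ is within $2\delta_{n+1}$ of $G_n$, so $G$ is Lebesgue-null. It is thus enough to prove that $u(t,0)\ge1/2$ and that $u(t,\cdot)=0$ outside $G$.

$\bullet$ {\em From $0$, the controller can stay in $G$.} Use the cancelling control. For $|w^n|$ to reach $2$, a noise jump must be followed by a second one before the controlled clock rings. This happens before $T$ with probability at most $T\lambda_n^2/B_n=T\delta_n^{1/6}$. Hence, with probability at least $1/2$, the process $J:=\sum_nw^n\cdot s_n$ stays in $G$ on $[t,T]$. As long as $J\in G$, we have $\sigma(X)\le|X-J|$. Since $X-J=\int\sigma(X)\,dW$, Gronwall's lemma shows that $X=J$ until $J$ leaves $G$. So $u(t,0)\ge1/2$.

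$\bullet$ {\em From $x\notin G$, the controller cannot reach $G$.} Fix a control and a large $n$, and write $\delta=\delta_n$. Let $\Xi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,10]$ and to $1$ on $[11,\infty]$. Put
$$\Phi(y):=\Xi\big(\log\dist(y,G_n)/\log\delta\big).$$
This function is smooth, equals $1$ on $G$, and vanishes at $x$. As $\sigma\le\dist(\cdot,G_n)$, it satisfies
$$|\Phi'|\le C\delta^{-11},\qquad\sigma^2|\Phi''|\le C/|\log\delta|.$$
The jumps of level greater than $n$ contribute at most $C\delta^{-11}\delta_{n+1}^{1/2}=C\delta^4$ to the drift of $\Phi(X)$.

Consider now a jump $s$ of level at most $n$ with $\Phi(y+s)>\Phi(y)$. Let $z$ be the point of $G_n$ closest to $y+s$. Then $|y+s-z|<\delta^{10}$. Also $z-s\notin G_n$, since otherwise $\dist(y,G_n)\le\dist(y+s,G_n)$. Thus $y$ belongs to the $\delta^{10}$-neighbourhood $O$ of $G_n'\setminus G_n$. These jumps have total rate at most $C\delta^{-1/2}$, so It\^o's formula gives
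\begin{equation}\label{hit}
P(X_T\in G)\le\E[\Phi(X_T)]\le\frac C{|\log\delta|}+C\delta^4+C\delta^{-1/2}\,\E\int_t^T{\bf 1}_O(X_r)\,dr.
\end{equation}

On $O$ we have $\sigma\ge\delta^2/2$, and the measure of $O$ is at most $e^{O(n^2)}\delta^{10}$. For large $n$, we can thus choose a convex $C^2$ function $\Theta$ with $\Theta''\ge{\bf 1}_O$ and $|\Theta'|\le\delta^9$. The sum of the absolute values of the jumps of $X$ has bounded expectation. It\^o's formula for $\Theta(X)$ therefore gives
$$\delta^4\,\E\int_t^T{\bf 1}_O(X_r)\,dr\le4\,\E\int_t^T(\sigma^2\Theta'')(X_r)\,dr\le C\delta^9.$$
Hence the right-hand side of \eqref{hit} tends to $0$ as $n\to\infty$.
\end{proof}

\begin{remark}
For state-independent dynamics, Theorems \ref{main} and \ref{counter1} settle every power of the logarithm except $\gamma=2$. For state-dependent dynamics, the infimum of the sufficient powers of $|\xi|$ lies between $1/180$ and $1$ in dimension one, and we have not tried to optimize either bound. The counterexamples use very lacunary L\'evy measures. Under assumptions on the shape of the kernel, such as those of \cite{BCI,CS,SS}, continuity is known for operators of any positive order.
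\end{remark}

\appendix
\section{Appendix}

\noindent{\bf Proof of Lemma \ref{three}.} We may suppose that $z\ne0$. The quantity ${\sf H}_z$ is the squared Hellinger distance between a measure and its translate. It is thus defined for all probability measures, and it is convex and translation invariant. Let ${\sf U}_n$ be the uniform law on $\{0,z,\dots,(n-1)z\}$.

We first write $\rho$ as a mixture of translates of these laws. Let $x$ run over the slab $\{0\le x\cdot z<|z|^2\}$, and let $l>0$. For almost every $x$, the set $\{k\in\Z:\rho(x+kz)>l\}$ is finite, and we split it into maximal intervals. To an interval with first point $k$ and with $n$ points, we attach the law $\delta_{x+kz}*{\sf U}_n$ and the weight $n\,dx\,dl$. This gives a probability measure $Q$ on $\R^d\times\{1,2,\dots\}$ such that
$$\rho(y)\,dy=\int\delta_{y'}*{\sf U}_n\ Q(dy',dn).$$
Counting the intervals by their last points, we obtain
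\begin{equation}\label{mixture}
\int\frac1n\,dQ=\int_{\R^d}\int_0^\infty{\bf 1}_{\{\rho(y)>l\ge\rho(y+z)\}}\,dl\,dy={\sf V}_z(\rho).
\end{equation}

Next, let $p\ge0$ be a sequence on $\Z$ whose second differences are bounded by $M>0$. We claim that
\begin{equation}\label{glaeser}
\big(\sqrt{p(k+1)}-\sqrt{p(k)}\big)^2\le2M.
\end{equation}
By translation and reflection, we may suppose that $k=0$ and $\delta:=p(0)-p(1)>0$. For $j:=\lceil\delta/M\rceil$,
$$0\le p(j)\le p(0)-j\delta+Mj(j-1)/2\le p(0)-j\delta/2.$$
Hence $\delta^2/p(0)\le2M$, which implies \eqref{glaeser}.

Let $n_1\le n_2\le n_3$, and let $p(k)$ be the mass of ${\sf U}_{n_1}*{\sf U}_{n_2}*{\sf U}_{n_3}$ at $kz$. Taking one difference on each of two factors, we see that the second differences of $p$ are at most $4/(n_1n_2n_3)$ in absolute value. At most $3n_3$ of its first differences are nonzero. By \eqref{glaeser},
$${\sf H}_z({\sf U}_{n_1}*{\sf U}_{n_2}*{\sf U}_{n_3})\le\frac{24}{n_1n_2}\le24\sum_{i<j}\frac1{n_in_j}.$$
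The last bound is symmetric in the three lengths. Integrating it against $Q^{\otimes3}$, and using convexity and \eqref{mixture}, we get the result.\hfill$\square$

\bigskip

\noindent{\bf Proof of Lemma \ref{random}.} Choose the $U_i$ independently and uniformly in $\{1/M,\dots,1\}$. We have
$$|\E e^{i\xi U_1}|\le\frac1{M|\sin(\xi/2M)|}.$$
This is at most $\pi/5$ for $5\le\xi\le\pi M$, and at most $2/M$ for $\pi M\le\xi\le5M$. In both cases it is less than $7/10$. By Hoeffding's inequality, the average in (i) exceeds $8/10$ at a given $\xi\in[5,5M]$ with probability at most $e^{-k/200}$. This average is $1$-Lipschitz in $\xi$. Using a grid of mesh $1/10$, we see that (i) fails with probability at most $50Me^{-k/200}$.

For (ii), fix $w$ with $0<|w|\le D$ and an index $i$ with $w_i\neq0$, and condition on the other coordinates of $U$. If $\dist(w\cdot U,\Z)\le\ep$, then the integer $w_iMU_i$ lies in one of at most $2\ep M+1\le3\ep M$ classes modulo $M$. Each class is attained for at most $|w_i|\le D$ values of $U_i$. The probability of this event is thus at most $3\ep D$. There are at most $(2k+1)^D$ such vectors $w$. By \eqref{cond}, (i) and (ii) hold together with positive probability.\hfill$\square$

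\end{document}
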